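\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[authoryear]{natbib}
\usepackage[left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\hfb}{\widehat{\mathbf{f}}}
\newcommand{\hZb}{\widehat{\mathbf{Z}}}
\newcommand{\beb}{\boldsymbol{\beta}}
\newcommand{\chib}{\boldsymbol{\chi}}
\newcommand{\epb}{\boldsymbol{\varepsilon}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
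\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\EV}{EV}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\var}{var}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{Generalized Dynamic Principal Components of Trending Series:\\ Exact Limit, Consistency Threshold and Spurious Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what the generalized dynamic principal components of \cite{PY2016} estimate in panels with trends. For a fixed number of lags, and panels asymptotically driven by trends and by finitely many series with a limiting spectrum without atoms, the variance explained by the first component converges to the value of an explicit variational problem. In a model with one stationary dynamic factor, a known number of lags and idiosyncratic trends, this yields a sharp threshold for the size of the trends. Below it the factor and the centered common part are recovered. Above it the component is asymptotically uncorrelated with every lead and lag of the factor. For many weakly cross-correlated random walks, one component with ten lags explains in the limit over 93\% of the variance. When the number of lags diverges more slowly than the sample size, under short memory conditions and for any number of series, the reconstruction error approaches that of Brillinger's procedure for the time-averaged spectrum of the detrended data. If the dynamic eigenvalues are separated, the reconstruction from several components approaches Brillinger's reconstruction plus all the trends.
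\end{abstract}

\section{Introduction}
\label{sec:intro}

Large panels of time series are commonly summarized by a few unobserved series and their lags, by means of dynamic factor models (DFM) or dynamic principal components (DPC). Many such panels contain trends, and it is often unclear which series should be transformed, or how. A method that can be applied directly to non-stationary data is therefore attractive, provided one knows what it estimates.

The stationary theory of DFM goes back to \cite{Forni2000} and \cite{SW2002}, among others. \cite{Bai2004} allows integrated factors when the idiosyncratic part is stationary. When it is not, the data are usually transformed first, by differencing \citep{BaiNg2004,BLL2021} or by taking forecast errors \citep{HMX2026}. \cite{OW2021} showed what can otherwise go wrong: the ordinary principal components of an integrated panel with no factors converge to cosine waves, which explain most of the variance.

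The DPC of \cite{Brillinger} are defined through the spectral density. \cite{PY2014,PY2016} introduced generalized dynamic principal components (GDPC), in which the whole path of the component is chosen by least squares. Their aim was a better adaptation to non-stationarity, and they left the asymptotic theory open. \cite{Smucler2017} proved that the first GDPC recovers the common part of a stationary DFM with one factor, and posed the non-stationary case as an open problem. For a fixed number of stationary series, \cite{HS1999} proved consistency of the closely related global total least squares method, either under an a priori stability bound or after extending the data with zeros; see also \cite{HSD1997}.

With trends, a new difficulty appears. The lags of a slowly varying series are almost collinear, so least squares can use its rescaled differences as additional regressors. The fitted loadings are then unbounded, and a single component can act on two time scales at once. Ordinary principal components can be studied through the convergence of eigenvectors, but for GDPC one has to find all the possible limits of spaces spanned by lags. That is the main technical step of this paper.

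Section \ref{sec:gdpc} fixes the notation, with $T$ periods, $m$ series and $k$ lags. Section \ref{sec:fixed} gives the limit of the explained variance for fixed $k$, when the panel is asymptotically driven by trends and by finitely many series with a limiting spectrum without atoms. Section \ref{sec:dfm} applies it to a DFM with one stationary factor, known $k$ and idiosyncratic trends. We find the exact trend size at which consistency is lost. It is never smaller than the one for ordinary principal components, but past it the GDPC loses all its correlation with the factor. We also obtain a dynamic counterpart of the result of \cite{OW2021}. In Section \ref{sec:growing} we let $k\to\infty$ with $k/T\to0$. Under short memory conditions and separation of the dynamic eigenvalues, the sequentially computed GDPC reproduce all the trends and apply Brillinger's time-invariant filter to what remains. No result restricts the relative size of $T$ and $m$. Section \ref{sec:examples} contains examples, Section \ref{sec:conclu} concludes, and all proofs are in Section \ref{sec:proofs}.

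\section{Generalized dynamic principal components}
\label{sec:gdpc}

Let $\Zb=(z_{t,j})$ be the $T\times m$ data matrix. All limits are taken as $T\to\infty$ along an arbitrary sequence $m=m_T$. For a $T\times m$ matrix we write $\Vert \Zb\Vert$ for the spectral norm, $\Vert\Zb\Vert_T^2=\Vert\Zb\Vert_F^2/(Tm)$ for the mean square, and $\Zb_c$ for the matrix with centered columns. Let $\cR_k$ be the set of matrices with entries
$$
\alpha_j+\sum_{h=0}^{k}\beta_{h,j}f_{t-h},\qquad 1\le t\le T,\quad 1\le j\le m,
$$
where the intercepts, the loadings and $\fb=(f_{1-k},\dots,f_T)'$ are arbitrary. The first GDPC with $k$ lags is the vector $\hfb$, standardized to zero mean and unit variance, for which the least squares reconstruction $\hZb\in\cR_k$ minimizes $\Vert\Zb-\hZb\Vert_T^2$. Each further GDPC is the first GDPC of the current residuals. We do not assume that the minimum is attained: our results hold for any measurable choice that comes within a deterministic $o(1)$ of the infimum.

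Let $\fb^{(h)}=(f_{1-h},\dots,f_{T-h})'$ and $V(\fb)=\spn\{1,\fb^{(0)},\dots,\fb^{(k)}\}\subset\R^T$. Write $P_V$ for the orthogonal projection on $V$. Then $\hZb=P_{V(\hfb)}\Zb$, and the variance explained by the first GDPC is, up to $o(1)$,
$$
\EV_k=\sup_{\fb}\Tr\big(P_{V(\fb)}G_T\big),\qquad G_T=\frac{\Zb_c\Zb_c'}{Tm}.
$$
We identify $u\in\R^T$ with the step function in $\cT=L^2[0,1]$ that equals $u_t$ on $((t-1)/T,t/T]$, so that $\langle u,v\rangle=u'v/T$. A $T\times T$ matrix then acts on $\cT$, as zero on the orthogonal complement of the step functions. We write $u\otimes u$ for the operator $v\mapsto\langle u,v\rangle u$, and we put $r=k+1$.

\section{The limit for a fixed number of lags}
\label{sec:fixed}

The following condition concerns a deterministic sequence of panels. For random data it is applied path by path.

\begin{condition}
\label{cond:general}
There are a fixed $d\ge0$ and vectors $x_1,\dots,x_d\in\R^T$, depending on $T$ and extended by zero outside $1\le t\le T$, with the following properties.
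\begin{itemize}
\item[(a)] $\max_t x_{t,i}^2=o(T)$ and $T^{-1}\sum_t x_{t+h,i}x_{t,l}\to\E\,\xi_{h,i}\xi_{0,l}$ for all $h,i,l$. Here $(\xi_{t,1},\dots,\xi_{t,d})$ is a zero-mean, second order stationary process whose spectral measure has no atoms.
\item[(b)] For some $g_1,\dots,g_d\in\cT$ and some compact positive semidefinite operator $K$ on $\cT$,
$$
\Big\Vert G_T-\sum_{i=1}^d(x_i+g_i)\otimes(x_i+g_i)-K\Big\Vert\to0 .
$$
\end{itemize}
\end{condition}

For fixed $m$ one can take $d=m$ and $K=0$, and the condition holds if each centered series is a trend plus a part as in (a). For large $m$, the $x_i+g_i$ play the role of static factors and $K$ collects the idiosyncratic trends. Part (a) only involves time averages, so the $x_i$ may have breaks in their second moments.

Let $\cH$ be the real Hilbert space spanned by the $\xi_{t,i}$. Let $L$ be the lag operator on $\cH$ and $\Delta=I-L$. On the orthogonal sum $\cH\oplus\cT$ define
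$$
\cG=\sum_{i=1}^d(\xi_{0,i}+g_i)\otimes(\xi_{0,i}+g_i)+K .
$$
For an integer $0\le b\le k$, a polynomial $p$ on $[0,1]$ with derivatives $p^{(i)}$, and $s\in\cH$, let
\begin{equation}
\label{eq:U}
U_b(p,s)=\spn\big\{1,\;p,p^{(1)},\dots,p^{(b-1)},\;\;p^{(b)}+s,\;\;\Delta s,\dots,\Delta^{k-b}s\big\}.
\end{equation}
Finally, let $\cG_0=\sum_i\xi_{0,i}\otimes\xi_{0,i}$, put $A_0=S_0=0$, and for $j\geq1$ define
$$
A_j=\sup_{s\in\cH}\Tr\big(P_{\spn\{s,Ls,\dots,L^{j-1}s\}}\cG_0\big),\qquad
S_j=\sup_{p}\Tr\big(P_{\spn\{1,p,\dots,p^{(j-1)}\}}K\big).
$$
Thus $A_j$ is the stationary variance that $j$ consecutive values of one series can explain. Similarly, $S_j$ is the trend variance that one function and $j-1$ of its derivatives can explain.

\begin{theorem}
\label{theo:limit}
Assume Condition \ref{cond:general} holds and let $k$ be fixed.
\begin{itemize}
\item[(a)] $\displaystyle \EV_k\to\max_{0\le b\le k}\ \sup_{p,s}\ \Tr\big(P_{U_b(p,s)}\cG\big)$.
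\item[(b)] If $g_1=\dots=g_d=0$, the limit equals $\displaystyle\max_{0\le j\le r}\,(A_{r-j}+S_j)$.
\end{itemize}
\end{theorem}

The space \eqref{eq:U} comes from a component whose $b$-th difference is a trend plus a stationary series. In this sense the GDPC chooses its own order of integration. Its differences of order below $b$ fit trends, those of order above $b$ fit short run dynamics, and only one direction can do both. By part (b), when $K=0$ and all $g_i=0$ the limit is $A_r$, exactly as for a stationary process with the same time-averaged autocovariances.

\section{Consistency in the dynamic factor model with trends}
\label{sec:dfm}

We add idiosyncratic trends $\eta_{t,j}$ of size $\tau\ge0$ to the model of \cite{Smucler2017}:
\begin{equation}
\label{eq:dfm}
z_{t,j}=\sum_{h=0}^k\beta_{h,j}f_{t-h}+e_{t,j}+\sqrt{\tau}\,\eta_{t,j}.
\end{equation}
In matrix form, $\Zb=\chib+\Eb+\sqrt\tau\,\Nb$. The common part is $\chib=\Fb\beb$, where $\Fb$ has rows $(f_t,\dots,f_{t-k})$.

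\begin{condition}
\label{cond:dfm}
$ $
\begin{itemize}
\item[(a)] $f_t$ is strictly stationary and ergodic, with zero mean, finite positive variance and a spectral density. The loadings are deterministic and $\beb\beb'/m\to\boldsymbol\Sigma$, which is positive definite.
\item[(b)] $\Vert\Eb\Vert^2/(Tm)\to0$ in probability.
\item[(c)] For a deterministic compact operator $K\neq0$, both $\Vert\Nb_c\Nb_c'/(Tm)-K\Vert$ and $\Vert\Nb_c\beb'\Vert^2/(Tm^2)$ tend to zero in probability.
\end{itemize}
\end{condition}

Part (b) holds under the weak dependence assumptions of \cite{Smucler2017}, by Lemma 1 of that paper. The main example for part (c) is the following.

\begin{condition}
\label{cond:rw}
The rows of $\Nb$ are $T^{-1/2}\sum_{s=1}^t\epb_s'$. The $\epb_s\in\R^m$ are i.i.d., with zero mean and covariance matrix $\boldsymbol\Omega$, and their coordinates have uniformly bounded fourth moments. Moreover $\Tr(\boldsymbol\Omega)/m\to1$ and $\Vert\boldsymbol\Omega\Vert/m\to0$.
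\end{condition}

By Lemma \ref{lem:rw} below, Condition \ref{cond:dfm} (c) then holds with $K=K_0$, the covariance operator of demeaned Brownian motion. Its nonzero eigenvalues are $(\pi i)^{-2}$, $i\ge1$. The factor $T^{-1/2}$ gives the trends a non-degenerate share of the variance, as happens when a mix of stationary and integrated series is standardized.

Define $A_j$ using the process $\boldsymbol\Sigma^{1/2}(f_t,\dots,f_{t-k})'$, and let $\lambda_1\ge\dots\ge\lambda_r>0$ be the eigenvalues of its covariance matrix. Then $D_j=A_r-A_{r-j}$ is the smallest population error with which the common part can be reconstructed after giving up $j$ lags. Put
$$
\tau_c=\min_{1\le j\le r}\frac{D_j}{S_j}.
$$
The intercepts absorb the sample means of the trends, so we measure the error by $\Err=\Vert\hZb_c-\chib_c\Vert_T^2$. Let $\widehat\rho_h$ be the sample correlation of $\widehat f_t$ and $f_{t-h}$ over $1-k\le t\le T$.

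\begin{theorem}
\label{theo:threshold}
Assume \eqref{eq:dfm} and Condition \ref{cond:dfm} hold, and compute the first GDPC with the true number of lags $k$. Then $\tau_c\ge\lambda_r/\Vert K\Vert$, and the following hold in probability.
\begin{itemize}
\item[(a)] If $\tau<\tau_c$, then $\Err\to0$ and $|\widehat\rho_0|\to1$.
\item[(b)] If $\tau>\tau_c$, then $\Err\ge D_1+\tau\Vert K\Vert-o_P(1)$, and $\widehat\rho_h\to0$ for every fixed $h\in\mathbb Z$. For all but finitely many such $\tau$ we have $\Err\to D_j+\tau S_j$, where $j$ maximizes $\tau S_j-D_j$.
\end{itemize}
\end{theorem}

In this model $G_T$ is asymptotically block diagonal, with blocks $\cG_0$ and $\tau K$. Hence $\lambda_r/\Vert K\Vert$ is the value of $\tau$ at which the first $r$ ordinary principal components begin to replace a static factor by a trend. The GDPC tolerates trends at least as large, and Section \ref{sec:examples} shows that the ratio of the two thresholds is unbounded. Its failure is also more severe, since it loses all correlation with the factor at once.

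The difficulty comes from the idiosyncratic trends. If $\tau=0$, the least squares argument of \cite{Smucler2017} and the bound $\operatorname{rank}(\hZb-\chib)\le2k+3$ give $\Vert\hZb-\chib\Vert_T^2\le C\Vert\Eb\Vert^2/(Tm)+o(1)$, for any factor path. The next result covers the opposite extreme, in which the random walks are not rescaled.

\begin{theorem}
\label{theo:spurious}
Let $\Zb=\sqrt T\,\Nb+\Yb$, where $\Nb$ satisfies Condition \ref{cond:rw} and $\Vert\Yb\Vert_T^2=o_P(T)$. For fixed $k$, the share $\EV_k/\Vert\Zb_c\Vert_T^2$ converges in probability to $6S_r$, computed with $K=K_0$. This constant satisfies
$$
1-\frac34\Big(\frac1{2r+1}+\frac1{2r+3}\Big)\le 6S_r\le\frac6{\pi^2}\sum_{i=1}^r\frac1{i^2},
\qquad\text{and}\qquad \lim_{r\to\infty}r\,(1-6S_r)=\frac{6}{\pi^2}.
$$
\end{theorem}

The upper bound is the share that \cite{OW2021} obtain for $r$ ordinary principal components. So one dynamic component explains almost as much as $k+1$ static ones, even if the series are independent. The term $\Yb$ may contain a stationary DFM, which has no effect on the limit.

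\section{A diverging number of lags}
\label{sec:growing}

Now write $\Zb=\Xb+\Nb$, where $\Nb$ collects all the trends, common or idiosyncratic, and may depend on $\Xb$ in any way. The rows $\mathbf x_t'$ of $\Xb$ are extended by zero outside $1\le t\le T$. Let $\cP_n$ be the set of $T\times m$ matrices whose columns are polynomials in $t$ of degree at most $n$.

\begin{condition}
\label{cond:growing}
There are constants $c_h$ and $C$, not depending on $T$, such that for all $t,h,i,j$:
\begin{itemize}
\item[(a)] $\E x_{t,j}=0$ and $|\E x_{t+h,i}x_{t,j}|\le c_h$, where $C_0=\sum_{h\in\mathbb Z}c_h<\infty$.
\item[(b)] $\var\big(T^{-1}\sum_t x_{t+h,i}x_{t,j}\big)\le C/T$.
\item[(c)] $\lim_{n\to\infty}\limsup_{T}\E\min_{\Rb\in\cP_n}\Vert\Nb-\Rb\Vert_T^2=0$.
\end{itemize}
\end{condition}

Neither stationarity nor a factor structure is assumed. For Gaussian $\Xb$, (a) implies (b). Part (c) covers Condition \ref{cond:rw}, a bounded number of bounded mean shifts in each series, and polynomial trends of bounded degree and any size.

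Let $\widehat{\boldsymbol\Gamma}(h)=(Tm)^{-1}\sum_t\mathbf x_{t+h}\mathbf x_t'$. The normalized time-averaged spectral density is the positive semidefinite matrix
$$
\boldsymbol\Psi(\theta)=\sum_h\E\widehat{\boldsymbol\Gamma}(h)e^{-\mathrm ih\theta}.
$$
Let $\mu_1(\theta)\ge\mu_2(\theta)\ge\dots$ be its eigenvalues, with $\mu_i=0$ for $i>m$. Let $\Pi_i(\theta)$ be corresponding rank one eigenprojections, measurable and with $\Pi_i(-\theta)=\overline{\Pi_i(\theta)}$. All of these depend on $T$. We write $\int$ for the average over $\theta\in[-\pi,\pi]$. For a transfer function $\Ab(\theta)$, we write $\Ab(L)\Xb$ for the filtered series at times $1,\dots,T$. Brillinger's reconstruction with $q$ components is $\sum_{i\le q}\Pi_i(L)\Xb$, and its population error is $\int\sum_{i>q}\mu_i$. We say that the first $q$ eigenvalues are separated if
\begin{equation}
\label{eq:gap}
w(\delta):=\limsup_T\int 1\Big\{\min_{i\le q}(\mu_i-\mu_{i+1})\le\delta\Big\}\to0\quad\text{as }\delta\to0 .
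\end{equation}
Let $\hZb^{[q]}$ be the sum of the reconstructions given by the first $q$ GDPC, each with $k$ lags.

\begin{theorem}
\label{theo:growing}
Assume Condition \ref{cond:growing} holds, $k\to\infty$ and $k/T\to0$. Let $q$ be fixed.
\begin{itemize}
\item[(a)] $\E\,\big|\,\Vert\Zb-\hZb^{[1]}\Vert_T^2-\int\sum_{i>1}\mu_i\,\big|\to0$.
\item[(b)] If \eqref{eq:gap} holds, then $\E\,\Vert\hZb^{[q]}-\Nb-\sum_{i\le q}\Pi_i(L)\Xb\Vert_T^2\to0$.
\item[(c)] Suppose that \eqref{eq:gap} holds, that $m\to\infty$, and that $\Xb=\chib+\Eb$ is a segment of a stationary process satisfying Condition \ref{cond:growing} (a) at all lags. Suppose the two terms are stationary and uncorrelated at all leads and lags, that the first has a spectral density of rank at most $q$, and that the second has a spectral density with uniformly bounded spectral norm. Then $\E\,\Vert\hZb^{[q]}-\chib-\Nb\Vert_T^2\to0$.
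\end{itemize}
\end{theorem}

With $\Nb=\mathbf 0$, part (c) shows that the sequential procedure of \cite{PY2016} is consistent in generalized DFM \citep{Forni2000} satisfying these conditions. Such models may have several factors and an infinite dimensional factor space. When trends are present, all of them end up in the reconstruction, however small their positive share of the variance. The tolerance found in Theorem \ref{theo:threshold} is thus lost as $k$ diverges.

\section{Examples}
\label{sec:examples}

\emph{The two thresholds.} In \eqref{eq:dfm} let $f_t$ be i.i.d.\ with unit variance, $k=2$ and $\boldsymbol\Sigma=\operatorname{diag}(1,\delta,1)$ with $0<\delta<1$. The threshold for ordinary principal components is $\delta/\Vert K\Vert$. To bound $D_1$, identify $\cH$ with a space of functions of $z$ on the unit circle. For any $s$ and any polynomials $b_1,b_2$ of degree at most one, not both zero,
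$$
|1-sb_1|^2+|z^2-sb_2|^2\ge\frac{|z^2b_1-b_2|^2}{|b_1|^2+|b_2|^2}.
$$
If $c$ is the sum of squares of the four coefficients, the numerator has average $c$ and the denominator is at most $2c$. Hence $D_1\ge1/2$. Also $D_2\ge1$, $D_3\ge2$ and $S_j\le j\Vert K\Vert$. So $\tau_c\ge1/(2\Vert K\Vert)$, however small $\delta$ is.

\medskip
\emph{A break in the loadings.} Let $m=2$ and let $f_t$ be Gaussian white noise. Take $\mathbf z_t=(f_t,0)'$ in the first half of the sample and $\mathbf z_t=(0,f_t)'$ in the second. One factor explains everything at each date. However, $\boldsymbol\Psi$ tends to a multiple of the identity. By Theorem \ref{theo:growing} (a), the first GDPC explains half of the variance in the limit for any $k=o(T)$, just like the first ordinary principal component.

\medskip
\emph{The range of $k$.} Theorem \ref{theo:spurious} shows that $k\to\infty$ cannot be dropped from Theorem \ref{theo:growing} (a). Neither can $k/T\to0$. If $\Zb$ has i.i.d.\ standard normal entries and $m\ge2$, Brillinger's error is $1-1/m$. By Lemma \ref{lem:approx} (a), with $k<T$ lags one can approach a fit that is exact for the first series and removes polynomials of degree $k$ from the others. Its expected error is $(1-1/m)(1-(k+1)/T)$.

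\medskip
\emph{Spurious shares.} Table \ref{tab:shares} sets the bounds of Theorem \ref{theo:spurious} next to the shares that \citet[Tables 2 and 4]{PY2014} report for two data sets. These panels are small, and the comparison is not a test. It does show that shares of this size are not by themselves evidence of a common factor. In both data sets they also observe that, with one lag, the two loadings are nearly opposite, so that the fit uses the first difference of the component. This agrees with the form of \eqref{eq:U}.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
\hline
$k$ & 0 & 1 & 5 & 10 & 12\\
\hline
Random walks, lower bound & 60.0 & 74.2 & 89.2 & 93.7 & 94.6\\
Random walks, upper bound & 60.8 & 76.0 & 90.7 & 94.8 & 95.5\\
\hline
Industrial production, $m=6$ & 63.1 & 82.5 & 90.1 & 94.8 & 96.7\\
Stock prices, $m=31$ & 59.8 & 82.2 & 87.3 & 88.1 & \\
\hline
\end{tabular}
\caption{Percentage of variance explained by one GDPC with $k$ lags. The bounds are rounded outwards.}
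\label{tab:shares}
\end{table}

\section{Conclusions}
\label{sec:conclu}

In the models studied here, the GDPC responds to non-stationarity by spending lags on trends, whether or not they are common. Changes over time in the second moments matter only through their time average. With a fixed number of lags, trends and factor dynamics compete for the lags, which produces a sharp consistency threshold. With many lags, the method amounts to detrending followed by Brillinger's procedure.

Our results concern approximate global minimizers, and do not describe local minima of the iterative algorithm. They do not cover seasonal unit roots, the critical case $\tau=\tau_c$, or several components with fixed $k$.

\section{Appendix}
\label{sec:proofs}

We will often use the following remark. Suppose that, for a sequence of families $(u_1,\dots,u_n)$ and positive semidefinite operators $G$, the matrices $\langle u_i,u_l\rangle$ and $\langle u_i,Gu_l\rangle$ converge to those of a limit family and operator. Then the lower limit of $\Tr(P_{\spn\{u_i\}}G)$ is at least its value for the limit family. To see this, keep only a subfamily whose limit is a basis of the limit span. We call this \emph{semicontinuity}. It shows in particular that smooth functions can be allowed in place of polynomials in Theorem \ref{theo:limit} and in $S_j$.

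Since the spectral measure has no atoms, $L$ has no eigenvalues. Hence $\cH$ has no nonzero finite dimensional $L$-invariant subspace, and $\Delta$ has dense range. Call $s\in\cH$ \emph{finite} if it is a finite sum $\sum a_{h,i}\xi_{-h,i}$. In that case put $s^T_t=\sum a_{h,i}x_{t-h,i}$ for $t\in\mathbb Z$, and $s^T=(s^T_1,\dots,s^T_T)'$.

\begin{lemma}
\label{lem:embed}
Assume Condition \ref{cond:general} (a) holds. If $s,\tilde s$ are finite, then $\langle s^T,\tilde s^T\rangle\to\langle s,\tilde s\rangle$, and $s^T\to0$ weakly in $\cT$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
The first claim follows from the condition, since each of the finitely many boundary terms is $o(1)$. For $\psi\in C_c^\infty(0,1)$, summation by parts gives $\langle(L^hs)^T-s^T,\psi\rangle\to0$. Hence, for every $n$,
$$
\limsup_T|\langle s^T,\psi\rangle|\le\Big\Vert\frac1n\sum_{h=1}^nL^hs\Big\Vert\,\Vert\psi\Vert .
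$$
The right side tends to zero as $n\to\infty$ by the mean ergodic theorem.
\end{proof}

The next lemma is a standard fact of linear algebra.

\begin{lemma}
\label{lem:krylov}
Let $L$ be an invertible linear map and $W$ a subspace of dimension $n\geq1$ containing no nonzero $L$-invariant subspace. If $\dim(W\cap L^{-1}W)\ge n-1$, then $W=\spn\{w,Lw,\dots,L^{n-1}w\}$ for some $w$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:krylov}]
The case $n=1$ is clear. For $n>1$, the space $W_1=W\cap L^{-1}W$ has dimension exactly $n-1$. Both $W_1$ and $LW_1$ lie in $W$, so $\dim(W_1\cap L^{-1}W_1)=\dim(LW_1\cap W_1)\ge n-2$. By induction $W_1=\spn\{w,\dots,L^{n-2}w\}$. Since $W_1$ is not invariant, $W=W_1+LW_1$.
\end{proof}

We can now describe the limits of the spaces $V(\fb)$.

\begin{lemma}
\label{lem:compact}
Assume Condition \ref{cond:general} (a) holds. Let $\fb=\fb_T$ be any sequence with $\dim V(\fb)=k+2$. Let $J_T:\R^{k+2}\to V(\fb)\subset\cT$ be linear isometries with $J_Te=1$, for a fixed unit vector $e$. Every subsequence has a further subsequence along which
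$$
J_Tv\to\gamma v\ \text{ weakly in }\cT,\qquad\langle J_Tv,s^T\rangle\to\langle\varphi v,s\rangle\ \text{ for all finite }s,
$$
for all $v$. Here $\gamma:\R^{k+2}\to\cT$ and $\varphi:\R^{k+2}\to\cH$ are linear maps with the following properties.
\begin{itemize}
\item[(a)] $\Vert\varphi v\Vert^2+\Vert\gamma v\Vert^2\le\Vert v\Vert^2$.
\item[(b)] If $v_T\to v$, $w_T\to w$ and $(J_Tw_T)_t=(J_Tv_T)_{t-1}$ for $2\le t\le T$, then $\varphi w=L\varphi v$ and $\gamma w=\gamma v$.
\item[(c)] For some $0\le b\le k$, there is a subspace $\mathcal O\ni e$ of dimension $b+1$ on which $\gamma$ is isometric and $\varphi=0$. Put $\cS=\gamma\mathcal O$. There is a unit vector $g\in\cT$, orthogonal to $\cS$, with $\ran\gamma\subset\cS+\R g$. The elements of $\cS$ are absolutely continuous, with derivatives in $\cS+\R g$.
\item[(d)] Let $W$ be the range of $\zeta v=\varphi v+\langle\gamma v,g\rangle g$, and extend $L$ to $\cH\oplus\R g$ by $Lg=g$. Then $\ran(\varphi+\gamma)=\cS\oplus W$, $\dim W\le k+1-b$ and $\dim(W\cap L^{-1}W)\ge\dim W-1$.
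\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
We pass to subsequences freely. The maps exist by weak compactness, a diagonal argument, Lemma \ref{lem:embed} and the Riesz representation theorem.

(a) For finite $s$ and $\psi\in\cT$, Lemma \ref{lem:embed} gives
$$
\langle\varphi v,s\rangle+\langle\gamma v,\psi\rangle=\lim\langle J_Tv,s^T+\psi\rangle\le\Vert v\Vert\big(\Vert s\Vert^2+\Vert\psi\Vert^2\big)^{1/2}.
$$

(b) The difference $\langle J_Tw_T,(Ls)^T\rangle-\langle J_Tv_T,s^T\rangle$ consists of two boundary terms, each of size $T^{-1}O(\sqrt T)\,o(\sqrt T)$. So $\langle\varphi w,Ls\rangle=\langle\varphi v,s\rangle$, that is, $\varphi w=L\varphi v$. Testing against $C_c^\infty(0,1)$ gives $\gamma w=\gamma v$.

(c) Let $V'=\spn\{1,\fb^{(0)},\dots,\fb^{(k-1)}\}$, which has dimension $k+1$. Define $\partial:V'\to V(\fb)$ by $\partial1=0$ and $\partial\fb^{(h)}=\fb^{(h)}-\fb^{(h+1)}$. Then $(\partial u)_t=u_t-u_{t-1}$ for $t\ge2$. The singular value decomposition of $\partial$ gives orthonormal families $(v_{i,T})$ and $(w_{i,T})$ in $\R^{k+2}$, $0\le i\le k$, such that
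$$
\partial J_Tv_{i,T}=\sigma_{i,T}J_Tw_{i,T},\qquad v_{0,T}=e,\quad\sigma_{0,T}=0 .
$$
We may assume that $v_{i,T}\to v_i$, $w_{i,T}\to w_i$ and $T\sigma_{i,T}\to\kappa_i\in[0,\infty]$. Let $\mathcal O$ be the span of the $v_i$ with $\kappa_i<\infty$, and let $b+1$ be their number.

If $\kappa_i<\infty$, the piecewise linear interpolants of $J_Tv_{i,T}$ are bounded in the Sobolev space $H^1(0,1)$, which embeds compactly in $\cT$. So $J_Tv_i\to\gamma v_i$ in norm, and $\gamma v_i$ is absolutely continuous with derivative $\kappa_i\gamma w_i$. Hence $\gamma$ is isometric on $\mathcal O$, and $\varphi$ vanishes there by (a).

If $\kappa_i=\infty$, summation by parts gives $\sigma_{i,T}\langle J_Tw_{i,T},\psi\rangle=O(1/T)$ for $\psi\in C_c^\infty(0,1)$. So $\gamma w_i=0$. There are $k-b$ such indices, and therefore $\gamma$ has rank at most $b+2$. As $\dim\cS=b+1$, a vector $g$ with the stated properties exists.

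(d) The first two claims hold because $(\varphi+\gamma)\mathcal O=\cS$ and $\zeta$ vanishes on $\mathcal O$. For the third, consider the spaces
$$
\mathcal Q_T=\big\{(J_T^{-1}u,\;J_T^{-1}(u-\partial u)):u\in V'\big\}\subset\R^{k+2}\times\R^{k+2}.
$$
They have dimension $k+1$, and we may assume that they converge to a space $\mathcal Q$ of the same dimension. By (b), $\zeta w=L\zeta v$ for all $(v,w)\in\mathcal Q$.

We claim that $(v,w)\mapsto w-\lambda v$ is injective on $\mathcal Q$ for some $\lambda\in(0,1)$. If it is not injective for a given $\lambda$, there is a unit vector $v_\lambda$ with $(v_\lambda,\lambda v_\lambda)\in\mathcal Q$. Then $u=J_Tv_\lambda$ satisfies $T^{-1}\sum_{t\ge2}(u_{t-1}-\lambda u_t)^2\to0$. Solving this stable recursion backwards from $t=T$, we find that $u$ is within $o(1)$ of a multiple of $(\lambda^{T-t})_t$. Since $J_T$ is an isometry, the Gram matrix of finitely many $v_\lambda$ equals, after changes of sign of the vectors, that of the normalized sequences $(\lambda^n)_{n\ge0}$ in $\ell^2$. These sequences are linearly independent. So injectivity fails for at most $k+2$ values of $\lambda$, which proves the claim.

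Let $n=\dim W$. By the claim, $\mathcal Q\cap(\ker\zeta\times\ker\zeta)$ maps injectively into $\ker\zeta$, so its dimension is at most $k+2-n$. Therefore $\{(\zeta v,\zeta w):(v,w)\in\mathcal Q\}$ has dimension at least $(k+1)-(k+2-n)=n-1$. This space is contained in the graph of $L$ over $W\cap L^{-1}W$, and (d) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:limit}]
Write $\mathcal E(U)=\Tr(P_U\cG)$ and let $\Lambda$ be the limit claimed in (a). We prove two matching bounds, as is usual in $\Gamma$-convergence.

\emph{Lower bound.} Fix $b$, $p$ and $s$. By semicontinuity and density we may assume that $s=\Delta^b\sigma$ with $\sigma$ finite. Put
$$
f_t=T^bp(t/T)+\sigma^T_t,\qquad 1-k\le t\le T.
$$
Then $V(\fb)$ is spanned by $1$ and the differences $\Delta^i\fb$, $0\le i\le k$, restricted to $1\le t\le T$. Up to terms that tend to zero in $\cT$,
$$
T^{i-b}\Delta^i\fb=p^{(i)}\ \ (i<b),\qquad\Delta^b\fb=p^{(b)}+s^T,\qquad\Delta^i\fb=(\Delta^{i-b}s)^T\ \ (i>b).
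$$
By Lemma \ref{lem:embed}, Condition \ref{cond:general} (b) and the compactness of $K$, the two matrices in the semicontinuity remark converge to those of the generators in \eqref{eq:U}. Hence $\liminf\EV_k\ge\mathcal E(U_b(p,s))$, and so $\liminf\EV_k\ge\Lambda$.

\emph{Upper bound.} For $T\ge k+2$, the $\fb$ with $\dim V(\fb)<k+2$ form an algebraic set that omits $f_t=t^{k+1}$. Its complement is therefore dense. By semicontinuity there are $\fb_T$ with $\dim V(\fb_T)=k+2$ that attain $\EV_k$ up to $1/T$. Apply Lemma \ref{lem:compact} along a subsequence on which $\EV_k$ tends to its upper limit, and put $\iota=\varphi+\gamma$. Condition \ref{cond:general} (b) and the compactness of $K$ give $\langle J_Tv,G_TJ_Tv\rangle\to\langle\iota v,\cG\iota v\rangle$. Since $\iota$ is a contraction,
$$
\limsup\EV_k=\Tr(\iota\iota^*\cG)\le\mathcal E(\ran\iota)=\mathcal E(\cS\oplus W).
$$

The only nonzero finite dimensional $L$-invariant subspace of $\cH\oplus\R g$ is $\R g$. If $g\notin W$, Lemma \ref{lem:krylov} and $\Delta g=0$ give
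\begin{equation}
\label{eq:W}
W\subset\spn\{cg+s,\Delta s,\dots,\Delta^{k-b}s\}
\end{equation}
for some $c\in\R$ and $s\in\cH$. If $g\in W$, we apply Lemma \ref{lem:krylov} to $W\cap\cH$ and get $W\subset\spn\{g,\tilde s,\dots,\Delta^{k-b-1}\tilde s\}$. These generators are limits of $g+s/c,\Delta s,\dots,\Delta^{k-b}s$, if we let $\Delta s\to\tilde s$ and $c\to\infty$ fast enough. By semicontinuity, it thus suffices to show that $\mathcal E(\cS+W)\le\Lambda$ when $W$ is the right side of \eqref{eq:W} and $c\ne0$.

If $b=0$, then $\cS=\spn\{1\}$, and we approximate $cg$ by polynomials. If $b\ge1$, complete $1$ to a basis of $\cS$ with the coordinates of $y=(y_1,\dots,y_b)'$. By Lemma \ref{lem:compact} (c),
$$
\dot y=My+ag+a_0
$$
for a matrix $M$ and vectors $a,a_0$. The solution with a given initial value depends continuously on $(M,a,g)$. By semicontinuity we may therefore assume that $g$ is smooth and that $a,Ma,\dots,M^{b-1}a$ are linearly independent; orthogonality of $g$ and $\cS$ is no longer needed. We now use the controller canonical form \citep{Kailath}. Choose $l\in\R^b$ with $l'M^ia=0$ for $i<b-1$ and $l'M^{b-1}a=c$. The matrix $(l'M^{i+j}a)_{0\le i,j<b}$ is anti-triangular and nonsingular, so the rows $l'M^i$, $i<b$, form a basis. The smooth function $p=l'y$ satisfies, up to additive constants,
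$$
p^{(i)}=l'M^iy\ \ (i<b),\qquad p^{(b)}=l'M^by+cg .
$$
Hence $\cS+W=U_b(p,s)$, and (a) is proved.

For (b), note that $G_T1=0$ and Condition \ref{cond:general} (b) force $K1=0$. Write
$$
U_b(p,s)=\spn\{1,p,\dots,p^{(b-1)}\}\oplus\spn\{\Delta s,\dots,\Delta^{k-b}s\}\oplus\R(\bar p+\bar s),
$$
where $\bar p$ and $\bar s$ are the residuals of $p^{(b)}$ and $s$ from the first and second summands. Now $\cG=\cG_0\oplus K$ is block diagonal. So the Rayleigh quotient of $\bar p+\bar s$ is a convex combination of those of $\bar p$ and $\bar s$, with zero vectors omitted. It follows that
$$
\mathcal E(U_b(p,s))\le\max\{A_{r-b-1}+S_{b+1},\;A_{r-b}+S_b\}.
$$
Conversely, for $j\le k$ take $b=j$, replace $s$ by $cs$ and let $c\to\infty$. Semicontinuity gives $\Lambda\ge A_{r-j}+S_j$. For $j=r$, take $b=k$ and $s=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:threshold}]
The nonzero eigenvalues of $\cG_0$ are $\lambda_1,\dots,\lambda_r$, and taking $s=f_0$ shows that $A_r=\Tr\cG_0$. Ky Fan's inequality gives $D_j\ge j\lambda_r$ and $S_j\le j\Vert K\Vert$, so $\tau_c\ge\lambda_r/\Vert K\Vert$. Also $K1=0$, and hence $S_j\geq S_1=\Vert K\Vert$ for $j\ge1$.

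By passing to subsequences, we may assume that the limits in Condition \ref{cond:dfm} hold almost surely. By the ergodic theorem, the columns $x_i$ of $\Fb\boldsymbol\Sigma^{1/2}$ almost surely satisfy Condition \ref{cond:general} (a) and have sample means tending to zero. Fix such a path. In the expansion of $G_T$, the terms containing $\Eb$ vanish by Condition \ref{cond:dfm} (b), and $\Fb_c\beb\Nb_c'/(Tm)$ vanishes by (c). So Condition \ref{cond:general} holds for every $\tau\ge0$, with $g_i=0$ and operator $\tau K$.

\emph{The error.} Let $P=P_{V(\hfb)}$, $a_T=\Vert P\chib_c\Vert_T^2$ and $n_T=\Vert P\Nb_c\Vert_T^2$. We have the orthogonal decomposition
$$
\hZb_c-\chib_c=-(I-P)\chib_c+P(\Eb_c+\sqrt\tau\,\Nb_c),
$$
and $\Vert P\Eb_c\Vert_T^2\le(k+2)\Vert\Eb\Vert^2/(Tm)\to0$. Hence $\Err=A_r-a_T+\tau n_T+o(1)$.

Let $(a,n)$ be a limit point of $(a_T,n_T)$, and put $\Lambda(u)=\max_j(A_{r-j}+uS_j)$. Theorem \ref{theo:limit} (b), applied with $u$ in place of $\tau$, gives $a+un\le\Lambda(u)$ for all $u\ge0$. Equality holds at $u=\tau$. If $\tau=0$, this gives $a=A_r$. If $\tau>0$, the line $a+un$ supports $\Lambda$ at an interior point. So $(a,n)$ is a convex combination of the pairs $(A_{r-j},S_j)$ that attain $\Lambda(\tau)$. For $\tau<\tau_c$ only $j=0$ does, and for $\tau>\tau_c$ only indices $j\ge1$ do. Except at the finitely many kinks of $\Lambda$, the pair is unique. This proves all the claims on $\Err$.

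\emph{The correlations.} As in the previous proof, an arbitrarily small change of $\hfb$ makes $\dim V(\hfb)=k+2$ at a cost of at most $1/T$. The preceding paragraph applies to the modified vector as well. Apply Lemma \ref{lem:compact} to it. Then
$$
a=\Tr(\varphi\varphi^*\cG_0),\qquad n=\Tr(\gamma\gamma^*K).
$$
The vectors $J_T^{-1}\hfb^{(h)}$, $0\le h\le k$, are bounded, and we may assume that they converge to vectors $u_h$. Put $s=\varphi u_0$. Lemma \ref{lem:compact} (b) gives $\varphi u_h=L^hs$ for $0\le h\le k$. Moreover $\widehat\rho_h\to\langle s,f_{-h}\rangle/\Vert f_0\Vert$ for every $h\in\mathbb Z$.

Let $\tau>\tau_c$, so that $n\ge\Vert K\Vert$, and suppose that $s\ne0$. Then $s,\dots,L^ks$ are linearly independent, so $\ker\varphi=\R e$. In Lemma \ref{lem:compact} (c) we must then have $b=0$, and $\ran\gamma\subset\spn\{1,g\}$. Since $K1=0$, we get $n=\Vert\gamma^*g\Vert^2\langle g,Kg\rangle$. As $\gamma$ is a contraction, $v=\gamma^*g$ must be a unit vector with $\gamma v=g$. Lemma \ref{lem:compact} (a) gives $\varphi v=0$, so $v=\pm e$. This is impossible, because $\gamma e=1$ is orthogonal to $g$. Hence $s=0$ and every $\widehat\rho_h$ tends to zero.

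Let $\tau<\tau_c$, so that $a=\Tr\cG_0$. Then $\varphi\varphi^*$ is the identity on $\mathcal M=\ran\cG_0=\spn\{f_0,\dots,f_{-k}\}$. As $\varphi e=0$ and $\dim\mathcal M=k+1$, the map $\varphi$ takes $e^\perp$ isometrically onto $\mathcal M$. Both $s$ and $L^ks$ belong to $\mathcal M$, which forces $s=cf_0$ for some $c$. By the isometry, the centered version of $\hfb^{(h)}$ has norm tending to $\Vert cf_0\Vert$, while its inner product with $\fb^{(h)}$ tends to $c\Vert f_0\Vert^2$. So it differs from $c\fb^{(h)}$ by $o(1)$. The windows $h=0$ and $h=k$ cover all the dates and overlap in $T-k$ of them. Thus $\widehat f_t-cf_t$ is constant up to $o(1)$ in mean square. Since $\hfb$ has unit variance, $|\widehat\rho_0|\to1$.
\end{proof}

\begin{lemma}
\label{lem:rw}
Assume Condition \ref{cond:rw} holds. Then $\Vert\Nb_c\Nb_c'/(Tm)-K_0\Vert\to0$ and $\Vert\Nb_c\Vert_T^2\to1/6$ in probability. If $\Vert\beb\Vert_F^2=O(m)$, then also $\Vert\Nb_c\beb'\Vert^2/(Tm^2)\to0$ in probability.
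\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rw}]
Let $B$ be the matrix with entries $1\{s\le t\}/T$ in row $t$ and column $s$, after centering its columns $b_s$. Then $\Nb_c\Nb_c'/(Tm)=BQB'$, where $Q_{s,t}=\epb_s'\epb_t/m$. The operator $B$ converges in Hilbert--Schmidt norm to the demeaned integration operator. Hence $\E BQB'=(\Tr\boldsymbol\Omega/m)BB'\to K_0$ in trace norm, and $\Tr K_0=1/6$.

The variables $Q_{s,t}$, $s\le t$, are uncorrelated. Their variances are bounded for $s=t$, and for $s<t$ they equal $\Vert\boldsymbol\Omega\Vert_F^2/m^2\le\Vert\boldsymbol\Omega\Vert\Tr\boldsymbol\Omega/m^2\to0$. Since $b_s'b_s\le1/T$, both $\E\Vert B(Q-\E Q)B'\Vert_F^2$ and $\var(\Tr BQB')$ are $O(1/T)+o(1)$. Finally, $\E\Vert\Nb_c\beb'\Vert_F^2\le T\Vert\boldsymbol\Omega\Vert\,\Vert\beb\Vert_F^2=o(Tm^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:spurious}]
By Lemma \ref{lem:rw}, the panel $\Zb/\sqrt T$ has total variance tending to $1/6$. Along almost surely convergent subsequences it satisfies Condition \ref{cond:general} with $d=0$ and $K=K_0$. Theorem \ref{theo:limit} gives the limit, and Ky Fan's inequality gives the upper bound.

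For the lower bound take $p(u)=u^r$, which yields all polynomials of degree at most $r$. Let $\ell_i$ be the orthonormal Legendre polynomials on $[0,1]$. The classical formula for their integrals gives, for $i\ge1$,
$$
\langle\ell_i,K_0\ell_i\rangle=\int_0^1\Big(\int_u^1\ell_i\Big)^2du=\frac18\Big(\frac1{2i-1}-\frac1{2i+3}\Big).
$$
Summing over $i\le r$ gives the bound.

For $r=2n+1$ take instead $p(u)=u+\sum_{i=1}^n\cos(2\pi iu)$. The resulting space is spanned by $u$ and the trigonometric polynomials of order $n$. So $1/6-S_r$ is at most the mean square of the tail of the Fourier series of a Brownian bridge, which is $\sum_{i>n}2(2\pi i)^{-2}\sim(\pi^2r)^{-1}$. Together with the upper bound and the monotonicity of $S_r$, this proves the last claim.
\end{proof}

We turn to Theorem \ref{theo:growing}. Condition \ref{cond:growing} (a) gives $\Tr\boldsymbol\Psi\le C_0$ and $\Vert\E\widehat{\boldsymbol\Gamma}(h)\Vert_F\le c_h$. In particular the functions $\boldsymbol\Psi$ are equicontinuous in $T$. For any bounded deterministic transfer function $\Ab$, Parseval's identity gives
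\begin{equation}
\label{eq:parseval}
\E\Vert\Ab(L)\Xb\Vert_T^2\le\int\Tr(\Ab\boldsymbol\Psi\Ab^*)\le C_0\int\Vert\Ab\Vert^2 .
\end{equation}

\begin{lemma}
\label{lem:approx}
\begin{itemize}
\item[(a)] $\cR_k+\cP_n$ is contained in the closure of $\cR_{k+n}$.
\item[(b)] Assume Condition \ref{cond:growing} (a) holds and let $\epsilon>0$. There is an $n$, not depending on $T$, and there are vector trigonometric polynomials $\mathbf p_i$ of order $n$, with real coefficients and $\Vert\mathbf p_i(\theta)\Vert\le1$, such that $\Bb_i=\mathbf p_i\mathbf p_i^*$ has the following properties. First, $\Bb_i(L)\Xb\in\cR_{2n}$. Second,
$$
\int\Tr\big((I-\Bb_1)\boldsymbol\Psi(I-\Bb_1)\big)\le\int\sum_{l>1}\mu_l+\epsilon .
$$
Third, if \eqref{eq:gap} holds, then $\limsup_T\int\Vert\Bb_i-\Pi_i\Vert^2\le\epsilon$ for $i\le q$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
(a) Given $\fb\in\R^{T+k}$, choose $u_{1-k-n},\dots,u_T$ with $\Delta^nu_t=f_t$, and put $\tilde f_t=u_t+ct^n$. The span of $1$ and the lags $0,\dots,k+n$ of $\tilde f_t$ contains $V(\fb)$. It also contains $c^{-1}\Delta^i\tilde f_t$ for $i<n$. As $c\to\infty$ these tend to $\Delta^it^n$, which together with $1$ span the polynomials of degree at most $n$.

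(b) Split $(0,\pi]$ into $J$ equal intervals. On each of them, let $\mathbf v_i(\theta)$ be a unit $i$-th eigenvector of $\boldsymbol\Psi$ at the midpoint, and put $\mathbf v_i(-\theta)=\overline{\mathbf v_i(\theta)}$. By equicontinuity and Weyl's inequality,
$$
\Vert(\boldsymbol\Psi(\theta)-\mu_i(\theta)I)\mathbf v_i(\theta)\Vert\le\omega_J,
$$
where $\omega_J\to0$ does not depend on $T$. Hence $\mathbf v_1^*\boldsymbol\Psi\mathbf v_1\ge\mu_1-\omega_J$. Also $\Vert\mathbf v_i\mathbf v_i^*-\Pi_i\Vert\le\omega_J/\delta$ wherever the gaps in \eqref{eq:gap} exceed $\delta$.

Let $\mathbf p_i$ be the Fej\'er mean of $\mathbf v_i$ of order $n$. The $L^2$ distance from $\mathbf p_i$ to $\mathbf v_i$ is at most the sum of the corresponding distances for the $2J$ indicator functions. So it tends to zero as $n\to\infty$, uniformly in $T$. Choosing $\delta$, then $J$, then $n$ gives the last two properties. The first holds because $\Bb_i(L)\mathbf x_t$ is obtained from $2n+1$ consecutive values of one scalar series, namely $\mathbf x_t$ filtered by $\mathbf p_i^*$.
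\end{proof}

The next lemma shows that $o(T)$ lags cannot overfit. It uses the fact, familiar from \cite{Willems}, that all windows of a trajectory of a linear system lie in one low dimensional space.

\begin{lemma}
\label{lem:lower}
Assume Condition \ref{cond:growing} holds and $k/T\to0$. Let $\Ab=I$ or, if \eqref{eq:gap} holds, let $\Ab$ be a fixed real linear combination of $I,\Pi_1,\dots,\Pi_q$. Put $\boldsymbol\Psi_A=\Ab\boldsymbol\Psi\Ab^*$. There are random variables $\delta_T\ge0$ with $\E\delta_T\to0$ such that
$$
\inf_{\Rb\in\cR_k}\Vert\Ab(L)\Xb+\Nb-\Rb\Vert_T^2\ge\int\big(\Tr\boldsymbol\Psi_A-\Vert\boldsymbol\Psi_A\Vert\big)-\delta_T .
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
The square root of the left side is 1-Lipschitz in $\Ab(L)\Xb+\Nb$. The integral on the right is bounded, and is uniformly continuous in $\Ab$ for the $L^2$ distance among uniformly bounded transfer functions. By \eqref{eq:parseval}, Lemma \ref{lem:approx} (b) and Condition \ref{cond:growing} (c), it is therefore enough to treat the following case. For a fixed $n$, we have $\Nb\in\cP_n$ and $\Ab=cI+\Bb$, where $\Bb$ is a trigonometric polynomial of order $n$ with uniformly bounded Frobenius norm. Below, $C$ denotes constants that may depend on $n$.

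Let $\mathbf y_t=\sum_a\Ab_a\mathbf x_{t-a}$, $t\in\mathbb Z$, be the filtered series. Its sample autocovariances are
$$
\widehat{\boldsymbol\Gamma}_A(h)=\frac1{Tm}\sum_{t\in\mathbb Z}\mathbf y_{t+h}\mathbf y_t'=\sum_{a,b}\Ab_a\widehat{\boldsymbol\Gamma}(h-a+b)\Ab_b',
$$
and their expectations are the Fourier coefficients of $\boldsymbol\Psi_A$. By Condition \ref{cond:growing} (b), both the Frobenius norm and the trace of $\widehat{\boldsymbol\Gamma}(h)-\E\widehat{\boldsymbol\Gamma}(h)$ have second moment at most $C/T$. Each $\Ab_b'\Ab_a$ is a bounded multiple of $I$ plus a matrix of bounded Frobenius norm. So the same two bounds hold for $\widehat{\boldsymbol\Gamma}_A(h)$.

Choose integers $\ell$ with $(k+1)/\ell\to0$ and $\ell/T\to0$. Let $Y_t=(\mathbf y_t',\dots,\mathbf y_{t+\ell-1}')'$ and $\widehat\Cb=(Tm)^{-1}\sum_{t\in\mathbb Z}Y_tY_t'$. This matrix is block Toeplitz, with blocks $\widehat{\boldsymbol\Gamma}_A(a-b)$. With $\Cb=\E\widehat\Cb$, we have
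$$
\Vert\Cb\Vert\le\sup_\theta\Vert\boldsymbol\Psi_A(\theta)\Vert\le C,\qquad\E\Vert\widehat\Cb-\Cb\Vert_F\le C\ell/\sqrt T .
$$

Take $\Rb\in\cR_k$, with vector loading polynomial $\mathbf b(L)$. We may assume $\mathbf b\neq0$, since the component can be taken to be zero. The windows of length $\ell$ of all series of the form $\mathbf b(L)u_t$ make up a space $\mathcal B_0\subset\R^{\ell m}$ of dimension at most $\ell+k$. So the windows of $\Rb-\Nb$ lie in a space $\mathcal B\supset\mathcal B_0$ of dimension at most $\ell+k+n+1$. Let $P=P_{\mathcal B}$. Each date belongs to at most $\ell$ windows, and hence
\begin{equation}
\label{eq:window}
\Vert\Ab(L)\Xb+\Nb-\Rb\Vert_T^2\ge\frac1{\ell Tm}\sum_{t=1}^{T-\ell+1}\Vert(I-P)Y_t\Vert^2\ge\Tr\widehat{\boldsymbol\Gamma}_A(0)-\frac{\Tr(P\widehat\Cb)}{\ell}-\delta_T' .
\end{equation}
Here $\delta_T'$ is the sum of $\Vert Y_t\Vert^2/(\ell Tm)$ over the remaining nonzero windows. There are at most $2(\ell+n)$ of them, so $\E\delta'_T\le C\ell/T$. Moreover
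$$
\frac{|\Tr(P(\widehat\Cb-\Cb))|}{\ell}\le\frac{\sqrt{\ell+k+n+1}}{\ell}\,\Vert\widehat\Cb-\Cb\Vert_F .
$$
The right side does not depend on $\Rb$ and has expectation $O(\sqrt{\ell/T})$.

It remains to bound $\Tr(P\Cb)$. Let $\Pi(\theta)$ be the projection on $\mathbf b(e^{-\mathrm i\theta})$, which is defined for almost every $\theta$. The filter $\Pi(L)$ is the orthogonal projection of $\ell^2(\mathbb Z;\R^m)$ on the closure of $\{\mathbf b(L)u:u\in\ell^2\}$. Let $M$ be its compression to one window. Then $0\le M\le I$, $\Tr M=\ell$, and $\ran M\subset\mathcal B_0$ because $\mathcal B_0$ is closed. Therefore
$$
P-M\ge0,\qquad\Tr(P-M)\le k+n+1 .
$$
This holds however close $\mathbf b$ comes to vanishing on the unit circle. Finally,
$$
\Tr(M\Cb)=\int\!\!\int\Big|\sum_{a=1}^{\ell}e^{\mathrm ia(\theta-\theta')}\Big|^2\Tr\big(\Pi(\theta)\boldsymbol\Psi_A(\theta')\big)\le\ell\int\Vert\boldsymbol\Psi_A\Vert .
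$$
Thus $\Tr(P\Cb)/\ell\le\int\Vert\boldsymbol\Psi_A\Vert+C(k+n+1)/\ell$. Substituting in \eqref{eq:window} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:growing}]
(a) For large $T$, Lemma \ref{lem:approx} shows that the closure of $\cR_k$ contains $\Bb_1(L)\Xb+\cP_n$, for any fixed $n$. By \eqref{eq:parseval} and Condition \ref{cond:growing} (c), the difference $\Vert\Zb-\hZb^{[1]}\Vert_T^2-\int\sum_{i>1}\mu_i$ therefore has expectation at most $o(1)$. By Lemma \ref{lem:lower} with $\Ab=I$, the expectation of its negative part tends to zero. This proves (a).

(b) In this part, $\Vert\cdot\Vert_2$ and $\langle\cdot,\cdot\rangle_2$ denote the norm $(\E\Vert\cdot\Vert_T^2)^{1/2}$ and its inner product. Let $Q_i=I-\Pi_1-\dots-\Pi_i$. Suppose that the residual after $i-1<q$ components is $Q_{i-1}(L)\Xb+\Nb_i$, where $\Nb_i$ satisfies Condition \ref{cond:growing} (c). This holds for $i=1$ with $\Nb_1=\Nb$. Let $\Rb$ be the $i$-th reconstruction, and put
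$$
\Yb=Q_i(L)\Xb,\qquad\Db=\Pi_i(L)\Xb+\Nb_i-\Rb .
$$
The next residual is $\Yb+\Db$. It suffices to show that $\Vert\Db\Vert_2\to0$, since then we can continue with $\Nb_{i+1}=\Db$.

By Lemma \ref{lem:approx} and \eqref{eq:parseval}, the mean square distance from $\Pi_i(L)\Xb+\Nb_i$ to $\cR_k$ tends to zero. The optimality of $\Rb$ gives $\Vert\Yb+\Db\Vert_2^2\le\Vert\Yb\Vert_2^2+o(1)$, that is,
\begin{equation}
\label{eq:first}
\Vert\Db\Vert_2^2+2\langle\Yb,\Db\rangle_2\le o(1).
\end{equation}
Now fix $0<\delta<1$ and apply Lemma \ref{lem:lower} with $\Nb_i$ and $\Ab=\Pi_i+(1+\delta)Q_i$. Here
$$
\Tr\boldsymbol\Psi_A-\Vert\boldsymbol\Psi_A\Vert=(1+\delta)^2\sum_{l>i}\mu_l-\big((1+\delta)^2\mu_{i+1}-\mu_i\big)_+ .
$$
The last term is at most $3\delta C_0$, and it vanishes unless $\mu_i-\mu_{i+1}\le3\delta C_0$. Also $\int\sum_{l>i}\mu_l\ge\Vert\Yb\Vert_2^2$ by \eqref{eq:parseval}. Since $\Ab(L)\Xb+\Nb_i-\Rb=(1+\delta)\Yb+\Db$, we obtain
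\begin{equation}
\label{eq:second}
\Vert\Db\Vert_2^2+2(1+\delta)\langle\Yb,\Db\rangle_2\ge-3\delta C_0\,w(3\delta C_0)-o(1).
\end{equation}
Subtracting \eqref{eq:second} from $1+\delta$ times \eqref{eq:first} gives $\limsup\Vert\Db\Vert_2^2\le3C_0\,w(3\delta C_0)$. Let $\delta\to0$.

(c) Let $\Pi=\Pi_1+\dots+\Pi_q$, and split $\boldsymbol\Psi=\boldsymbol\Psi_\chi+\boldsymbol\Psi_e$ according to $\Xb=\chib+\Eb$. These matrices are Fej\'er means of the corresponding normalized spectral densities. In particular $\sup_\theta\Vert\boldsymbol\Psi_e\Vert=O(1/m)$. The distance from $\boldsymbol\Psi$ to the normalized spectral density of $\mathbf x_t$ is at most $\sum_h\min(1,|h|/T)c_h\to0$. So the rank assumption gives $\int\sum_{i\le q}\mu_i\ge\int\Tr\boldsymbol\Psi_\chi-o(1)$. As in \eqref{eq:parseval},
\begin{align*}
\E\Vert\Pi(L)\Xb-\chib\Vert_T^2&\le\int\Tr\big((I-\Pi)\boldsymbol\Psi_\chi\big)+\int\Tr(\Pi\boldsymbol\Psi_e)\\
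&=\int\Tr\boldsymbol\Psi_\chi-\int\sum_{i\le q}\mu_i+2\int\Tr(\Pi\boldsymbol\Psi_e)\le o(1)+O(q/m).
\end{align*}
Together with (b), this proves (c).
\end{proof}

\end{document}
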